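# DENOMINATORS DO NOT MAKE SUMS OF HERMITIAN SQUARES RATIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Artin's theorem, a sum of squares of real polynomials that has rational coefficients is a sum of squares of rational functions over $\mathbb Q$. We show that this fails for polynomials in noncommuting variables, both for sums of hermitian squares and for sums of hermitian squares and commutators. For each of the two cones and each real algebraic number $\alpha$, we construct a bivariate polynomial over $\mathbb Q$ that has a certificate over a field $k\subseteq\mathbb R$ exactly when $\alpha\in k$, even if all elements of the free skew field over $k$ may be used. The first case rests on a free Cassels–Pfister theorem: in characteristic different from $2$, a polynomial that is a sum of $N$ hermitian squares in the free skew field is a sum of $N$ hermitian squares of polynomials. The second rests on turning a tracial certificate into a null Lagrangian.

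## 1. Introduction

Suppose that a polynomial in noncommuting variables (nc polynomial) has rational coefficients and is a sum of hermitian squares and commutators over $\mathbb R$. We ask whether it has such a decomposition over $\mathbb Q$ once denominators are allowed, and we ask the same without commutators. Both answers are negative.

**1.1. Motivation.** Burgdorf, Cafuta, Klep and Povh [BCKP11] (see also [CKP15]) search for these decompositions by semidefinite programming. They make the output exact by rounding and projecting [PP08], after facial reduction along rational null vectors if there is no Slater point. They also point out that a feasible rational semidefinite program may have no rational solution.

For commuting variables this obstacle can always be avoided by changing the shape of the certificate. Scheiderer [Sch16] found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. By Artin's theorem [Art27], all of them are sums of squares in $\mathbb Q(x_1,\dots,x_n)$. One might expect the free skew field to play the same role for nc polynomials, particularly since free positivity is usually better behaved than its commutative counterpart.

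**1.2. Related work and contribution.** Helton [Hel02] proved that matrix-positive real nc polynomials are sums of hermitian squares. The extension to nc rational functions is due to Klep, Pascoe and Volčič [KPV17] in the regular case and to Volčič [Vol21] in general. Jindal, Klep and Volčič [JKV26] corrected a step in the latter proof and allowed operator coefficients. These results are over $\mathbb R$ or $\mathbb C$.

In the tracial setting denominators do enlarge the set of polynomials with a certificate [KSV23]. Mehta, Slofstra and Zhao [MSZ23] deduced from undecidability that, in sufficiently many variables, some trace-positive polynomials have no certificate even with denominators. That argument does not address polynomials which already have a real certificate. Descent of commutative sums of squares is studied in [Hil09, Sch16, Lap24]. We know of no earlier work on descent in the free skew field.

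The contribution of this paper is as follows.

(a) We prove a free analog of the Cassels–Pfister theorem [Cas64, Pfi65] over every field of characteristic different from $2$ (Theorem 3.3). As a consequence, an explicit matrix-positive bivariate quartic over $\mathbb Z$ is not a sum of hermitian squares of nc rational functions over $\mathbb Q$ (Example 3.6).

(b) To a linear matrix inequality over $k\subseteq\mathbb R$ we attach an nc polynomial of degree six. Up to an additive constant, it is a sum of hermitian squares and commutators in the free skew field over $k$ if and only if the inequality has a solution over $k$ (Theorem 4.1). This is our main result.

(c) We reduce to two variables. For either cone, every real algebraic number can be forced into the certificates. Real certificates always descend to the free skew field over $k\subseteq\mathbb R$ if and only if $k$ is real closed (Corollaries 5.3 and 5.4).

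Encoding a semidefinite program in a *polynomial* certificate is elementary. The work lies in controlling arbitrary denominators.

## 2. Preliminaries

**2.1. The free skew field.** Let $k$ be a field. We write $k\langle\underline X\rangle$ for the free algebra and $D=k(\!\langle\underline X\rangle\!)$ for its universal skew field of fractions. Unless stated otherwise, the involution $*$ fixes $k$ and the letters. On matrices it includes transposition.

A *pencil* is a matrix $L=L_0+\sum_iL_iX_i$ with $L_i$ constant. For subspaces $U,U'$ of constant vectors, $LU\subseteq U'$ means that $L_iU\subseteq U'$ for all $i\ge0$. A square matrix over $k\langle\underline X\rangle$ is *full* if it is invertible over $D$. We use the following standard facts; see [Coh95, Coh06, CR99], and [Ami66, KVV12] for (F3).

**(F1)** A square matrix that becomes invertible under a homomorphism from $k\langle\underline X\rangle$ to a skew field is full. The skew field $D$ is the direct limit of the universal localizations $k\langle\underline X\rangle_L$ at full matrices $L$. In particular, a homomorphism that inverts all full matrices extends uniquely to $D$, and so do involutions and derivations. Any finitely many elements of $D$ occur among the entries of some $L^{-1}b$, with $L$ a full pencil and $b$ a constant column.

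**(F2)** A square pencil $L$ is not full if and only if $LV\subseteq V'$ for some subspaces with $\dim V'<\dim V$; see also [FR04].

**(F3)** Let $k\subseteq\mathbb R$. Given finitely many full matrices, nonzero elements and identities in $D$, there are a size $n$ and a nonempty Zariski open set of tuples of complex $n\times n$ matrices on which the matrices are invertible, the elements are defined and nonzero, and the identities hold. We call such tuples *generic*. Generic tuples can be chosen hermitian, since hermitian tuples are Zariski dense.

Let $t$ be a central symmetric indeterminate, and let $\tau$ be $t$ or $t^{-1}$. We also need:

**(F4)** A square matrix over $D[\tau]$ that is invertible at some $\tau_0\in k$ is invertible over $D((t))$.

Indeed, a nonzero kernel vector over the Ore field $D(\tau)\subseteq D((t))$ could be scaled to be polynomial and nonzero at $\tau_0$.

**2.2. Certificates over a field.** Let $k\subseteq\mathbb R$ and let $\mathcal B$ be a $*$-algebra over $k$. Write $[\mathcal B,\mathcal B]$ for the span of the commutators, and put
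$$\Sigma^2(\mathcal B)=\Big\{\sum_i a_i\,b_i^*b_i : a_i\in k_{>0},\ b_i\in\mathcal B\Big\},\qquad \Theta^2(\mathcal B)=\Sigma^2(\mathcal B)+[\mathcal B,\mathcal B].$$
The weights are those produced by an $LDL^t$ factorization of a Gram matrix over $k$. They can be absorbed if $k$ is $\mathbb Q$ or $\mathbb R$.

The next lemma lets us pass to limits. Constant terms of commutators of Laurent series are used in a similar way in [KV26].

**Lemma 2.1.** *Let $k\subseteq\mathbb R$ and $F\in D[[t]]$. Suppose that $F-\sum_ia_i\rho_i^*\rho_i$ is a sum of commutators in $D((t))$, where $a_i\in k_{>0}$ and $\rho_i\in D((t))$. Then all $\rho_i$ lie in $D[[t]]$, and $F(0)-\sum_ia_i\rho_i(0)^*\rho_i(0)\in[D,D]$.*

*Proof.* Every coefficient of a commutator in $D((t))$ lies in $[D,D]$. Suppose the least order $e$ of the $\rho_i$ is negative, and let $s_i$ be the coefficient of $t^e$ in $\rho_i$. The coefficient of $t^{2e}$ gives $\sum_i a_is_i^*s_i\in[D,D]$. This is impossible, because the sum has positive trace at a generic hermitian tuple. Now compare constant terms. ∎

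**2.3. Two polynomials attached to a linear matrix inequality.** Let $k\subseteq\mathbb R$ and
$$A(\lambda)=A_0+\lambda_1A_1+\dots+\lambda_mA_m,$$
where the $A_j$ are symmetric $s\times s$ matrices over $k$. In the letters $X_1,\dots,X_s,Y_1,\dots,Y_m,Z$, define $q_j=\sum_{a,b}(A_j)_{ab}X_aX_b$ and
$$f_A=q_0+\sum_{j=1}^mq_j^2,\qquad g_A=q_0+\sum_{j=1}^m\big(q_j+[Z,[Z,Y_j]]\big)^2 .$$
Both polynomials are symmetric and have no constant term.

**Lemma 2.2.** *Suppose $A(\lambda)\succeq0$ with $\lambda\in k^m$, and let $\gamma\in k$ satisfy $\gamma\ge\|\lambda\|^2/4$. Then $f_A+\gamma\in\Sigma^2(k\langle\underline X\rangle)$ and $g_A+\gamma\in\Theta^2(k\langle\underline X,\underline Y,Z\rangle)$.*

*Proof.* The quadratic form $q_\lambda=q_0+\sum_j\lambda_jq_j$ lies in $\Sigma^2(k\langle\underline X\rangle)$. With $c_j=[Z,[Z,Y_j]]$ we have
$$f_A+\tfrac{\|\lambda\|^2}4=q_\lambda+\sum_j\big(q_j-\tfrac{\lambda_j}2\big)^2,$$
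$$g_A+\tfrac{\|\lambda\|^2}4=q_\lambda+\sum_j\big(q_j+c_j-\tfrac{\lambda_j}2\big)^2+\sum_j\lambda_jc_j.\qquad∎$$

## 3. Sums of hermitian squares with denominators

In Subsections 3.1 and 3.2, $k$ is any field of characteristic different from $2$.

**3.1. Quadratic relations among rational functions.** The first lemma belongs to the theory of linear representations of Cohn and Reutenauer [CR99]. We include a proof.

**Lemma 3.1.** *Let $\mathcal L$ be a full $n\times n$ pencil. Let $u$ be a constant row and $v$ a constant column with $u\mathcal L^{-1}v=0$. Then there are subspaces $U,U'\subseteq k^n$ of equal dimension with $\mathcal LU\subseteq U'$, $v\in U'$ and $uU=0$.*

*Proof.* Take two new letters $S,T$. The pencil
$$\begin{bmatrix}\mathcal L&vS\\Tu&0\end{bmatrix}$$
has Schur complement zero, so it is not full. Let $V,V'\subseteq k^n\oplus k$ be as in (F2). Put $U=V\cap k^n$, and let $U'$ be the projection of $V'$ to $k^n$. Then $\mathcal LU\subseteq U'$. Since $\mathcal L$ is full,
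$$\dim U\le\dim U'\le\dim V'\le\dim V-1\le\dim U,$$
and equality holds throughout.

In particular $V$ contains a vector $(x,1)$. The coefficient of $S$ maps it to $(v,0)$, so $v\in U'$. Moreover, the projection is injective on $V'$. For $x\in U$, the coefficient of $T$ maps $(x,0)$ to $(0,ux)\in V'$, so $ux=0$. ∎

**Lemma 3.2.** *Let $L$ be a full $m\times m$ pencil and $b\in k^m$. Assume that the entries of $s=L^{-1}b$ are linearly independent over $k$. If $M$ is a constant symmetric matrix with $s^*Ms=0$, then there is a constant matrix $P$ with*
$$M=L^*P+P^tL,\qquad P^tb=0.$$

*Proof.* Apply Lemma 3.1 to
$$\mathcal L=\begin{bmatrix}L^*&-M\\0&L\end{bmatrix},\qquad u=\begin{bmatrix}b^t&0\end{bmatrix},\qquad v=\begin{bmatrix}0\\b\end{bmatrix},$$
for which $u\mathcal L^{-1}v=s^*Ms=0$. Let $U_1,U_1'$ be the intersections of $U,U'$ with the first summand of $k^m\oplus k^m$. Let $U_2,U_2'$ be their projections to the second summand.

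We have $L^*U_1\subseteq U_1'$ and $LU_2\subseteq U_2'$. Fullness and $\dim U=\dim U'$ give $\dim U_j=\dim U_j'$ for $j=1,2$. Hence $L^*$ maps the right $D$-span $U_1D$ bijectively onto $U_1'D$, and $L$ maps $U_2D$ bijectively onto $U_2'D$.

Since $b\in U_2'$, we get $s\in U_2D$. Linear independence forces $U_2=U_2'=k^m$. For $y\in U_1'$ we have $s^*y=b^t(L^*)^{-1}y=0$, because $b^tU_1=0$. Linear independence now forces $U_1'=U_1=0$.

Thus $U=\{(P_0x,x)\}$ and $U'=\{(Qx,x)\}$ for constant matrices $P_0,Q$. The conclusions of Lemma 3.1 read
$$M=L^*P_0-QL,\qquad Qb=0,\qquad b^tP_0=0.$$
Average the first identity with its adjoint, and take $P=(P_0-Q^t)/2$. ∎

**3.2. A free Cassels–Pfister theorem.**

**Theorem 3.3.** *Let $\operatorname{char}k\neq2$ and $a_1,\dots,a_N\in k\setminus\{0\}$. Suppose $f\in k\langle\underline X\rangle$ satisfies $f=\sum_{i=1}^Na_ir_i^*r_i$ with $r_i\in k(\!\langle\underline X\rangle\!)$. Then $f=\sum_{i=1}^Na_ip_i^*p_i$ with $p_i\in k\langle\underline X\rangle$.*

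For one variable this is the theorem of Cassels and Pfister; see [Tig96] for central simple algebras. The last step below imitates Cassels' reflection. Lyapunov identities such as (1) are familiar from realizations of unitary nc functions [AKV06].

*Proof.* Put $J=\operatorname{diag}(a_i)$, so that $f=r^*Jr$. If $J$ is isotropic over $k$, choose isotropic vectors $e,e'$ with $e^tJe'=1$. Then $p=e+e'f/2$ works. So assume that $J$ is anisotropic.

Write $r=d+cL^{-1}\beta$, where $d,\beta$ are columns of polynomials, $c$ is a constant matrix, and $L$ is a full pencil of the least possible size $m$. We may assume $m\geq1$. Put $s=L^{-1}\beta$. Minimality has two consequences.

(a) *No nontrivial $k$-linear combination of the entries of $s$ is a polynomial.* Otherwise, after a change of basis, $s_m$ is a polynomial. Move the terms containing $s_m$ in $Ls=\beta$ to the right-hand side. The remaining $m-1$ columns of $L$ have rank $m-1$ over $D$, so some $m-1$ of the equations form a full system for $s_1,\dots,s_{m-1}$. This gives a smaller representation of $r$.

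(b) *If $LU\subseteq U'$, $\dim U=\dim U'$ and $cU=0$, then $U=0$.* In adapted bases $L$ is block upper triangular and $c=[\,0\ \ c_2\,]$. Hence $r=d+c_2L_{22}^{-1}\beta_2$, which is smaller unless $U=0$.

Let $w$ be the column of all words up to a length exceeding the degrees of $f,d,\beta$. The relations $w_1=1$ and $w_{X_iv}=X_iw_v$ can be written as $Kw=\varepsilon$, with $K$ a unitriangular pencil and $\varepsilon$ constant. Write $\beta=Bw$, $d=Cw$ and $f=w^*Fw$, with $B,C,F$ constant and $F$ symmetric. Then
$$\tilde s=\begin{bmatrix}s\\w\end{bmatrix}=\tilde L^{-1}\tilde b,\qquad\text{where}\quad\tilde L=\begin{bmatrix}L&-B\\0&K\end{bmatrix},\quad\tilde b=\begin{bmatrix}0\\\varepsilon\end{bmatrix}.$$
The entries of $\tilde s$ are linearly independent by (a). The matrix
$$M=[\,c\ \ C\,]^tJ[\,c\ \ C\,]-(0\oplus F)$$
satisfies $\tilde s^*M\tilde s=0$. Lemma 3.2 gives a constant $\tilde P$ with $M=\tilde L^*\tilde P+\tilde P^t\tilde L$ and $\tilde P^t\tilde b=0$. In particular $M\tilde s=\tilde L^*\tilde P\tilde s$.

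Let $[\,P\ \ P'\,]$ be the first block row of $\tilde P$. The upper left block of $M$ and the first block of $M\tilde s$ give
$$c^tJc=L^*P+P^tL,\tag{1}$$
$$c^tJr=L^*(Ps+P'w).\tag{2}$$

We claim that $P$ is invertible. If $v\in k^m$ and $Pv=0$, then (1) gives $(cv)^tJ(cv)=0$. So $cv=0$ by anisotropy, and then (1) gives $P^tLv=0$. Thus (b) applies to $U=\ker P$ and $U'=\ker P^t$, which proves the claim.

Put $z=s+P^{-1}P'w$ and $p=r-cz$. Then $p=d-cP^{-1}P'w$ is a column of polynomials, and (2) says that $c^tJr=L^*Pz$. Therefore
$$p^*Jp=f-z^*L^*Pz-z^*P^tLz+z^*c^tJcz=f$$
by (1). ∎

**Remark 3.4.** The sum of $w^*w$ over the $2^d$ words of length $d$ in two letters needs $2^d$ hermitian squares of polynomials, since its Gram matrix on these words is the identity. By Theorem 3.3 it needs equally many in $\mathbb R(\!\langle X,Y\rangle\!)$. Harrison [Har11] proved such a failure of Pfister's bound for polynomial multipliers.

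**3.3. Irrational sums of hermitian squares.** From now on $k\subseteq\mathbb R$.

**Proposition 3.5.** *There is $\gamma\in k$ with $f_A+\gamma\in\Sigma^2(k(\!\langle\underline X\rangle\!))$ if and only if $A(\lambda)\succeq0$ for some $\lambda\in k^m$.*

*Proof.* One direction is Lemma 2.2. For the other, Theorem 3.3 gives $f_A+\gamma=\sum_ia_ip_i^*p_i$ with $a_i>0$ and polynomials $p_i$ over $k$. Highest terms cannot cancel, so $\deg p_i\le2$.

A word of length four splits in only one way into two words of length two. So the quadratic parts of the $p_i$, with weights $a_i$, have the same Gram matrix as $q_1,\dots,q_m$. They therefore lie in the span of $q_1,\dots,q_m$, and we can write
$$p_i=w_i+\ell_i+\sum_{j\ge1}u_{ij}q_j,$$
where $w_i,u_{ij}\in k$ and the $\ell_i$ are linear forms. Put $\lambda_j=-2\sum_ia_iw_iu_{ij}$. The terms of degree two give $q_0+\sum_j\lambda_jq_j=\sum_ia_i\ell_i^2$, so $A(\lambda)\succeq0$. ∎

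A different mechanism gives a smallest possible example.

**Example 3.6.** Let $h_1=X^2-Y$, $h_2=XY-2$, $C=[X,Y]$, and
$$f=2h_1^2+2h_2^*h_2+C^*C+[X,C]\in\mathbb Z\langle X,Y\rangle .$$
We claim that $f\in\Sigma^2(\mathbb R\langle X,Y\rangle)$ but $f\notin\Sigma^2(\mathbb Q(\!\langle X,Y\rangle\!))$.

Put $\alpha=\sqrt[3]2$. Since $C^*=-C$,
$$f=\big(2h_1^2+2h_2^*h_2-(X-\alpha)^2\big)+(C+X-\alpha)^*(C+X-\alpha).$$
Let $\pi(x)=x^2+\alpha x+\alpha^2$, so that $Xh_1+h_2=\pi(X)(X-\alpha)$. For real $x$ and $z=x+\alpha/2$ we have $\pi(x)\ge z^2+1$ and $x^2+1\le2z^2+2\le2\pi(x)^2$. Hence, at symmetric matrices and for every vector $v$,
$$\|(X-\alpha)v\|^2=\|\pi(X)^{-1}(Xh_1v+h_2v)\|^2\le2\|h_1v\|^2+2\|h_2v\|^2 .$$
So $f$ is matrix-positive, and it is a real sum of hermitian squares by [Hel02].

Suppose $f\in\Sigma^2(\mathbb Q(\!\langle X,Y\rangle\!))$. By Theorem 3.3, $f=\sum_i a_ip_i^*p_i$ with $a_i>0$ and $p_i\in\mathbb Q\langle X,Y\rangle$. Since $f(\alpha,\alpha^2)=0$, all $p_i$ and $p_i^*$ vanish at $(\alpha,\alpha^2)$. They also vanish at the Galois conjugate $(\beta,\beta^2)$, where $\beta$ is a nonreal cube root of $2$. Evaluate at
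$$X=\begin{bmatrix}\alpha&0\\0&\beta\end{bmatrix},\qquad Y=\begin{bmatrix}\alpha^2&1\\0&\beta^2\end{bmatrix}.$$
The polynomials $p_i,p_i^*,h_1,h_2,h_2^*,C$ take strictly upper triangular values, so all their pairwise products vanish. This forces $[X,C]=0$ at this pair. But $[X,C]=(\alpha-\beta)^2E_{12}\ne0$, a contradiction.

There is no such example of degree two, where the Gram matrix is unique, and none in one variable [Lan06].

## 4. Sums of hermitian squares and commutators with denominators

Theorem 3.3 has no tracial analog, because denominators give new tracial certificates [KSV23]. Nevertheless the following holds.

**Theorem 4.1.** *Let $k\subseteq\mathbb R$, and let $A$ and $g_A$ be as in Subsection 2.3. There is $\gamma\in k$ with $g_A+\gamma\in\Theta^2(k(\!\langle\underline X,\underline Y,Z\rangle\!))$ if and only if $A(\lambda)\succeq0$ for some $\lambda\in k^m$.*

The idea is to read $[Z,\cdot\,]$ as differentiation and the trace as integration. The commutators in a certificate then form a null Lagrangian. Positivity forces this Lagrangian to be affine in the second derivatives of the $Y_j$, and its coefficients supply $\lambda$.

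Throughout this section $D=k(\!\langle\underline X,\underline Y,Z\rangle\!)$ and $\delta=[Z,\cdot\,]$. The symbol $U$ ranges over the letters other than $Z$.

**4.1. Translating $Z$ to infinity.** Let $E$ be the free skew field over $k$ on new letters $U^{(j)}$, $j\ge0$. Give it the involution $(U^{(j)})^*=(-1)^jU^{(j)}$ and the derivation $\partial U^{(j)}=U^{(j+1)}$. The next lemma is the known skew field form of Lazard elimination; cf. [Coh06, Chapter 7].

**Lemma 4.2.** *The assignment $U^{(j)}\mapsto\delta^jU$ extends to a $*$-embedding $\iota:E\to D$ with $\iota\partial=\delta\iota$. Every element of $D$ has the form $pq^{-1}$ with $p,q\in\sum_j\iota(E)Z^j$.*

*Proof.* Let $E[z;\partial]$ be the Ore extension with $ze-ez=\partial e$. Map $k\langle\underline X,\underline Y,Z\rangle$ to its skew field of fractions by $U\mapsto U^{(0)}$ and $Z\mapsto z$. This sends $\delta^jU$ to $U^{(j)}$.

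If $N$ is a full matrix in the letters $U^{(j)}$, the map therefore sends $\iota(N)$ to the invertible matrix $N$. So $\iota(N)$ is full, and $\iota$ extends to $E$ by (F1). Compatibility with the involutions and derivations can be checked on letters.

The ring $\sum_j\iota(E)Z^j$ is a homomorphic image of $E[z;\partial]$. It is thus a principal right ideal domain, and so a right Ore domain. Its fractions form a skew subfield of $D$ containing all the letters, which must be $D$. ∎

**Lemma 4.3.** *Let $g\in E$ and $\iota(g)\in\Theta^2(D)$. Then there are $a_i\in k_{>0}$ and $s_i\in E$ with $\iota\big(\sum_ia_is_i^*s_i-g\big)\in[D,D]$.*

*Proof.* By (F4) and (F1), the substitution $U\mapsto U$, $Z\mapsto Z+t^{-1}$ extends to a $*$-homomorphism $\sigma:D\to D((t))$. It fixes every $\delta^jU$, and hence fixes $\iota(E)$.

If $p=\sum_{j\le e}\iota(p_j)Z^j$ with $p_e\neq0$, then the lowest coefficient of $\sigma(p)$ is $\iota(p_e)$. By Lemma 4.2, the lowest coefficient of $\sigma(r)$ therefore lies in $\iota(E)$ for every nonzero $r\in D$.

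Write $\iota(g)=\sum_ia_ir_i^*r_i$ modulo $[D,D]$ and apply $\sigma$. By Lemma 2.1 the $\sigma(r_i)$ are power series, and their constant terms give a certificate for $\iota(g)$. Each constant term is either zero or a lowest coefficient, so it lies in $\iota(E)$. ∎

**4.2. The Euler–Lagrange equations.** We use cyclic derivatives, which go back to [RSS80]. Let $G\in E$ and write $G=uL^{-1}b$, where $u,b$ are constant and $L=L_0+\sum L_{U,j}U^{(j)}$ is full. Put
$$G_{U,j}=-\sum_{p,q}(L_{U,j})_{pq}\,(L^{-1}b)_q\,(uL^{-1})_p\in E .$$
Almost all of these elements are zero. At every matrix tuple where $L$ is invertible,
$$d\operatorname{tr}G=\sum_{U,j}\operatorname{tr}\big(G_{U,j}\,dU^{(j)}\big).\tag{3}$$

**Lemma 4.4.** *If $\iota(G)\in[D,D]$, then $\sum_j(-\partial)^jG_{U,j}=0$ in $E$ for every $U$.*

*Proof.* The matrix $\iota(L)$ is full. So at a generic tuple $(\underline X,\underline Y,Z)$, formula (3) applies to the matrices $\delta^jU$. The function $\operatorname{tr}\iota(G)$ vanishes near this tuple. Differentiating it with respect to $U$ in the direction of a matrix $H$ gives
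$$0=\sum_j\operatorname{tr}\big(\iota(G_{U,j})\,\delta^jH\big)=\operatorname{tr}\Big(\iota\Big(\sum_j(-\partial)^jG_{U,j}\Big)H\Big).$$
Since $H$ is arbitrary, the claim follows from (F3) and the injectivity of $\iota$. ∎

The conclusion is an identity in $E$. It therefore remains valid when the $U^{(j)}$ are evaluated at *independent* matrices, which need not be commutators.

We also need a standard property of null Lagrangians; cf. [Olv93, Chapter 4]. Consider commuting indeterminates $u^{(j)}$, $j\geq0$, where $u$ ranges over a finite set. On the field they generate over $k$, define
$$T=\sum_{u,j}u^{(j+1)}\frac{\partial}{\partial u^{(j)}},\qquad\mathcal E_u=\sum_j(-T)^j\frac{\partial}{\partial u^{(j)}} .$$

**Lemma 4.5.** *Let $\Lambda$ be a rational function with $\mathcal E_u\Lambda=0$ for all $u$. Call $u$ active if $\Lambda$ depends on some $u^{(j)}$, and let $\nu(u)$ be the largest such $j$. Then $\nu(u)\ge1$ for all active $u$, and*
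$$\Lambda=B+\sum_{u\text{ active}}C_u\,u^{(\nu(u))}.$$
*Here $C_u\neq0$, and $B$ and the $C_u$ depend only on the $v^{(j)}$ with $v$ active and $j<\nu(v)$.*

*Proof.* Suppose $F$ does not depend on $v^{(l)}$ for $l>\nu$. By induction on $j$, the function $T^jF$ does not depend on $v^{(l)}$ for $l>\nu+j$, and $\partial(T^jF)/\partial v^{(\nu+j)}=\partial F/\partial v^{(\nu)}$. For active $u,v$ this gives
$$0=\frac{\partial\,\mathcal E_u\Lambda}{\partial v^{(\nu(u)+\nu(v))}}=(-1)^{\nu(u)}\frac{\partial^2\Lambda}{\partial u^{(\nu(u))}\,\partial v^{(\nu(v))}} .$$
Hence $\Lambda$ is jointly affine in its top variables, with coefficients $C_u\ne0$. If $\nu(u)=0$, then $\mathcal E_u\Lambda=C_u\neq0$, a contradiction. ∎

**4.3. Recovering a solution.**

*Proof of Theorem 4.1.* One direction is Lemma 2.2. For the other, let $g_A+\gamma\in\Theta^2(D)$. We have $g_A+\gamma=\iota(g)$, where
$$g=\gamma+q_0(\underline X^{(0)})+\sum_{j=1}^m\big(q_j(\underline X^{(0)})+Y_j^{(2)}\big)^2 .$$
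Take $a_i,s_i$ from Lemma 4.3 and put $G=\sum_ia_is_i^*s_i-g$. Then Lemma 4.4 applies to $G$.

*Step 1: a commutative Lagrangian.* Choose a size $n$ as in (F3) for the finitely many elements and identities of $E$ involved. Let $H_1=I,H_2,\dots,H_{n^2}$ be a real basis of the hermitian $n\times n$ matrices, with entries in $\mathbb Q(\mathrm i)$. Evaluate at
$$U^{(j)}=\mathrm i^{\,j}\sum_a u_{U,a}^{(j)}H_a ,$$
where the $u^{(j)}_{U,a}$ are commuting indeterminates. These are linear coordinates on tuples of complex matrices. At their real values, the involution of $E$ becomes conjugate transposition.

Put $\Lambda=\operatorname{tr}G$ and $\Pi=\operatorname{tr}g$. The rational function $\Lambda$ is defined over $k(\mathrm i)$ and is real at real points, so it is defined over $k$. Moreover,
$$\Lambda+\Pi=\sum_ia_i\operatorname{tr}(s_i^*s_i)\ge0\tag{4}$$
at generic real points. By continuity, $\Lambda+\Pi\geq0$ at every real point where $\Lambda$ is regular.

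Under this evaluation $\partial$ becomes $\mathrm iT$. By (3), $\partial\Lambda/\partial u_{U,a}^{(j)}=\mathrm i^{\,j}\operatorname{tr}(G_{U,j}H_a)$. Hence
$$\mathcal E_{u_{U,a}}\Lambda=\operatorname{tr}\Big(\sum_j(-\partial)^jG_{U,j}\cdot H_a\Big)=0,$$
and $\Lambda$ has the form given in Lemma 4.5.

*Step 2: the active variables.* The polynomial $\Pi$ involves only the coordinates of the $X_a^{(0)}$ and the $Y_j^{(2)}$. Let $u$ be active. If $\Pi$ did not involve $u^{(\nu(u))}$, then $\Lambda+\Pi$ would be affine in this variable with nonzero slope, contrary to (4). Since $\nu(u)\ge1$, it follows that $u$ is a coordinate of some $Y_j$ and that $\nu(u)=2$.

Consequently $B$ and the $C_u$ are rational functions over $k$ of the coordinates of the $Y_j^{(0)}$ and $Y_j^{(1)}$ alone. Give these coordinates rational values at which $B$ and all $C_u$ are regular. Let $b\in k$ be the value of $B$. Let $n\lambda_j\in k$ be the value of $C_u$ for $u=u_{Y_j,1}$, with $\lambda_j=0$ if this $u$ is not active.

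*Step 3: scalar test points.* For $\xi\in\mathbb R^s$, set $X_a^{(0)}=\xi_aI$ and $Y_j^{(2)}=-q_j(\xi)I$. Then $u_{Y_j,1}^{(2)}=q_j(\xi)$, and the other coordinates of $Y_j^{(2)}$ vanish. The inequality $\Lambda+\Pi\ge0$ becomes
$$b+n\gamma+n\,\xi^tA(\lambda)\xi\ge0 .$$
This holds for all $\xi$, so $A(\lambda)\succeq0$ with $\lambda\in k^m$. ∎

**Example 4.6.** We use a variant of [BCKP11, Example 4.1]:
$$A(\lambda)=\begin{bmatrix}2&\lambda\\\lambda&1\end{bmatrix}\oplus\begin{bmatrix}\lambda+1&1\\1&\lambda-1\end{bmatrix}.$$
This matrix is positive semidefinite only for $\lambda=\sqrt2$. Put $c=[Z,[Z,Y]]$ and $h=X_1X_2+X_2X_1+X_3^2+X_4^2+c$. Then
$$\begin{aligned}g_A+\tfrac12&=\tfrac12+2X_1^2+X_2^2+X_3^2-X_4^2+X_3X_4+X_4X_3+h^2\\&=(\sqrt2X_1+X_2)^2+(\sqrt2+1)\big(X_3+(\sqrt2-1)X_4\big)^2+\big(h-\tfrac1{\sqrt2}\big)^2+\sqrt2\,c .\end{aligned}$$
So $\operatorname{tr}g_A\ge-\frac12$ for the normalized trace, with a polynomial certificate over $\mathbb R$. By Theorem 4.1, no lower bound at all can be certified by hermitian squares and commutators of nc rational functions over $\mathbb Q$.

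**Remark 4.7.** For each fixed matrix size, the trace of the polynomial in Example 4.6 is a sum of squares of rational functions over $\mathbb Q$ in the matrix entries, by Artin's theorem. The obstruction thus concerns dimension-free certificates. There is also no conflict with Hillar's descent from totally real fields [Hil09], since the weight $\sqrt2+1$ is not totally positive.

## 5. Fields of definition

**5.1. Two variables suffice.** Let $V_1,\dots,V_n$ be letters. Let $e_0,\dots,e_n\in\mathbb Q[y]$ be the Lagrange polynomials for the nodes $0,\dots,n$. Define a $*$-homomorphism $\omega:k\langle\underline V\rangle\to k\langle X,Y\rangle$ by
$$\omega(V_i)=e_0(Y)\,X\,e_i(Y)\,X\,e_i(Y)\,X\,e_0(Y).$$

**Lemma 5.1.** *Let $h\in k\langle\underline V\rangle$ have no constant term, and let $\gamma\in k$.*

1. *If $\omega(h)+\gamma\in\Sigma^2(k(\!\langle X,Y\rangle\!))$, then $h+\gamma\in\Sigma^2(k\langle\underline V\rangle)$.*
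2. *If $\omega(h)+\gamma\in\Theta^2(k(\!\langle X,Y\rangle\!))$, then $h+(n+1)\gamma\in\Theta^2(k(\!\langle\underline V\rangle\!))$.*

*Proof.* Index matrices by $0,\dots,n$, and put
$$\hat Y=\operatorname{diag}(0,\dots,n),\qquad\hat X=\sum_{i\ge1}(V_iE_{ii}+E_{0i}+E_{i0}).$$
At this pair $\omega(V_i)$ takes the value $V_iE_{00}$, so $\omega(h)$ takes the value $hE_{00}$.

For (1), make the certificate polynomial by Theorem 3.3. Evaluate it at $(\hat X,\hat Y)$ and take the $(0,0)$ entry.

For (2), the certificate already holds in some localization $k\langle X,Y\rangle_L$, by (F1). After replacing $L$ by $L\oplus L^*$, this localization is a $*$-algebra. The matrix $L$ is invertible at some hermitian pair over $\mathbb Q(\mathrm i)$ and at its complex conjugate. Separating real and imaginary parts gives rational symmetric matrices $X_0,Y_0$, of size $\mu$ say, with $L(X_0,Y_0)$ invertible. Put
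$$X(t)=(1-t)\,\hat X\otimes I+t\,I\otimes X_0,\qquad Y(t)=(1-t)\,\hat Y\otimes I+t\,I\otimes Y_0 .$$

Let $D'=k(\!\langle\underline V\rangle\!)$. By (F4) at $t=1$, the matrix $L(X(t),Y(t))$ is invertible over $D'((t))$. We obtain a $*$-homomorphism from $k\langle X,Y\rangle_L$ to matrices over $D'((t))$. Summing diagonal entries takes hermitian squares to sums of hermitian squares, and commutators to sums of commutators.

The certificate therefore yields an element of $\Theta^2(D'((t)))$. This element is a polynomial in $t$ with constant term $\mu\big(h+(n+1)\gamma\big)$. Now apply Lemma 2.1. ∎

Lemmas 2.2 and 5.1, Proposition 3.5 and Theorem 4.1 combine as follows.

**Theorem 5.2.** *Let $A$ be as in Subsection 2.3, over $k\subseteq\mathbb R$, and put $F_A=\omega(f_A)$ and $G_A=\omega(g_A)$. The following are equivalent:*

1. *$A(\lambda)\succeq0$ for some $\lambda\in k^m$;*
2. *$F_A+\gamma\in\Sigma^2(k\langle X,Y\rangle)$ for all large $\gamma\in k$;*
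3. *$F_A+\gamma\in\Sigma^2(k(\!\langle X,Y\rangle\!))$ for some $\gamma\in k$;*
4. *$G_A+\gamma\in\Theta^2(k\langle X,Y\rangle)$ for all large $\gamma\in k$;*
5. *$G_A+\gamma\in\Theta^2(k(\!\langle X,Y\rangle\!))$ for some $\gamma\in k$.*

**5.2. Which fields are needed.**

**Corollary 5.3.** *Let $k_0\subseteq\mathbb R$ be a field and let $\alpha\in\mathbb R$ be algebraic over $k_0$. There are symmetric $F,G\in k_0\langle X,Y\rangle$ such that, for every field $k$ with $k_0\subseteq k\subseteq\mathbb R$:*

- *if $\alpha\in k$, then $F\in\Sigma^2(k\langle X,Y\rangle)$ and $G\in\Theta^2(k\langle X,Y\rangle)$;*
- *if $\alpha\notin k$, then $F+\gamma\notin\Sigma^2(k(\!\langle X,Y\rangle\!))$ and $G+\gamma\notin\Theta^2(k(\!\langle X,Y\rangle\!))$ for all $\gamma\in k$.*

*Proof.* We may assume $\alpha\notin k_0$. Let $\chi$ be its minimal polynomial, of degree $d$. Choose rationals $a<\alpha<b$ such that $[a,b]$ contains no other root of $\chi$. Parametrize the linear functionals $\ell$ on $\mathbb R[x]/(\chi)$ with $\ell(1)=1$ by $\lambda_j=\ell(x^j)$, $1\le j<d$. The conditions
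$$\ell(p^2)\ge0,\qquad\ell\big((x-a)(b-x)p^2\big)\ge0\qquad\text{for all }p$$
form a linear matrix inequality $A(\lambda)\succeq0$ over $k_0$.

The algebra $\mathbb R[x]/(\chi)$ is a product of copies of $\mathbb R$ and $\mathbb C$. The first condition makes $\ell$ vanish on the complex factors, where every element is a square. Together, the two conditions make it vanish on the real factors other than that of $\alpha$. So the only solution is $\lambda=(\alpha,\dots,\alpha^{d-1})$.

Take $F=F_A+\gamma_0$ and $G=G_A+\gamma_0$ for a rational $\gamma_0\ge\|\lambda\|^2/4$, and apply Lemma 2.2 and Theorem 5.2. ∎

**Corollary 5.4.** *For a field $k\subseteq\mathbb R$ the following are equivalent:*

1. *$k$ is real closed;*
2. *every symmetric matrix-positive polynomial in $k\langle X,Y\rangle$ lies in $\Sigma^2(k(\!\langle X,Y\rangle\!))$;*
3. *every polynomial in $k\langle X,Y\rangle\cap\Theta^2(\mathbb R\langle X,Y\rangle)$ lies in $\Theta^2(k(\!\langle X,Y\rangle\!))$.*

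*Proof.* By [Hel02], the polynomials in (2) lie in $\Sigma^2(\mathbb R\langle X,Y\rangle)$. A real polynomial certificate of either kind is a real solution of a Gram matrix problem defined over $k$. If $k$ is real closed, Tarski's principle gives a solution over $k$. If not, some $\alpha\in\mathbb R\setminus k$ is algebraic over $k$, and Corollary 5.3 refutes (2) and (3). ∎

## 6. Conclusions

Rounding, projecting and rational facial reduction cannot turn every real certificate for a rational nc polynomial into a rational one. Unlike in the commutative case, denominators do not repair this. Without commutators they never help at all. With commutators, even arbitrary denominators cannot replace a prescribed algebraic number. An exact method that is complete for either type of certificate must therefore work with real algebraic numbers of unbounded degree, already in two variables.

One mixed case is not settled here. We do not know whether every rational polynomial in $\Sigma^2(\mathbb R\langle\underline X\rangle)$ lies in $\Theta^2(\mathbb Q(\!\langle\underline X\rangle\!))$.
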